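\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=20mm,right=20mm,top=20mm,bottom=20mm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example*}{Example}

\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the variety of optimal algorithms for quaternion multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We classify the optimal bilinear algorithms for multiplication in a quaternion division algebra over a field of characteristic other than $2$. Up to scalar factors, the eight terms of such an algorithm are the eight solutions of one equation $uavbwc=1$, whose coefficients $u,v,w$ are pure quaternions over a cubic algebra. It follows that, up to de Groote equivalence, optimal algorithms depend on at most nine parameters, and on exactly nine over the reals. This sharpens a result of Lysikov~[1], who obtained infinitely many classes from a family with three parameters.
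\end{abstract}

\begin{definition}
Throughout, $F$ is a field with $\mathop{\mathrm{char}}F\neq2$, and $H$ is a \emph{quaternion division algebra} over $F$, that is, a division algebra with a basis $(e_0,e_1,e_2,e_3)=(1,i,j,ij)$ such that $i^2,j^2\in F^\times$ and $ji=-ij$. We write $\bar x$ for the conjugate of $x$ and put
\[
\re x=\tfrac12(x+\bar x),\qquad \ip xy=\re(x\bar y),\qquad N(x)=\ip xx .
\]
The elements of $H_0=\{x\mid\re x=0\}$ are called \emph{pure}.
\end{definition}

\begin{definition}
A \emph{bilinear algorithm} of length $r$ for $H$ is a sequence of \emph{terms} $a_k\otimes b_k\otimes c_k\in H^{\otimes3}$ such that
\begin{equation}\label{alg}
\re(xyz)=\sum_{k=1}^r\ip{a_k}x\ip{b_k}y\ip{c_k}z\qquad\forall x,y,z\in H,
\end{equation}
or, equivalently, $xy=\sum_k\ip{a_k}x\ip{b_k}y\,\bar c_k$. The least possible length is the \emph{rank} $R(H)$, and an algorithm attaining it is \emph{optimal}. Two algorithms are \emph{equivalent} if they differ by the order of the terms and a substitution
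\begin{equation}\label{group}
a\otimes b\otimes c\mapsto paq^{-1}\otimes qbs^{-1}\otimes scp^{-1},\qquad p,q,s\in H^\times .
\end{equation}
\end{definition}

As all automorphisms of $H$ are inner, this is the equivalence of de Groote~[2]. Allowing permutations of the three factors would extend the group by a finite one, which changes no dimensions.

Optimal algorithms were classified by de Groote~[3] for $2\times2$ matrices, where they form a single class, and by Winograd~[4] for simple extensions of sufficiently large fields. In both cases the rank is $2n-1$, where $n$ is the dimension. For quaternion division algebras $R(H)\geq8$, see~[5]. Equality was proved by Howell and Lafon~[6] for Hamilton's quaternions and by Lysikov~[1,~7] for every $H$. The algorithms of~[1] contain three parameters, and Theorem~2 of~[1] states that there are infinitely many classes. We know of no earlier description of all optimal algorithms, even over the reals. We will show that they all come from the following objects.

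\begin{definition}
Let $E$ be a commutative associative unital $F$-algebra of dimension $3$, and $H_E=H\otimes E$. A \emph{frame} is an element of $H_0\otimes E$ which is invertible in $H_E$ and whose three coordinates form a basis of $E$. A \emph{system} $(E,u,v,w)$ consists of $E$ and three frames. A \emph{solution} of the system is a tensor $a\otimes b\otimes c$ with $a,b,c\in H$ and
\begin{equation}\label{main}
u\,a\,v\,b\,w\,c=1 .
\end{equation}
Systems $(E,u,v,w)$ and $(E',u',v',w')$ are \emph{isomorphic} if some algebra isomorphism $E\to E'$ takes $u,v,w$ to $\lambda u',\mu v',\nu w'$, where $\lambda,\mu,\nu\in E'$ and $\lambda\mu\nu\in F^\times$.
\end{definition}

For $E=F^3$ a frame is just a basis of $H_0$, and \eqref{main} stands for the three equations $u_mav_mbw_mc=1$. Over the reals, three triples of directions in $3$-space have nine angles, and these will be our nine parameters. The classification is Theorem~\ref{class}. The bound on the number of parameters is Theorem~\ref{dim}, and a real family attaining it is given in Theorem~\ref{real}.

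We use the following standard facts; see~[8,~9]. Here $K$ is an algebraic closure of $F$, and a subscript $K$ denotes extension of scalars. The field $F$ is infinite, since finite division rings are commutative.
\begin{itemize}
\item $H_K\cong K^{2\times2}$, with $N=\det$. A subspace is totally isotropic exactly when it is annihilated by a nonzero row on the left or by a nonzero column on the right. For a nonzero row $r$ and a nonzero column $s$ we have $rH_0s\neq0$.
\item Every hyperplane of $H$ has the form $h^\perp=H_0h=hH_0$ with $h\neq0$.
\item (Springer.) Under a field extension of odd degree, anisotropic quadratic forms stay anisotropic, and non-isometric nondegenerate forms stay non-isometric.
\item (Skolem--Noether.) If $E$ is a commutative semilocal $F$-algebra, any two $F$-algebra homomorphisms $H\to H_E$ are conjugate.
\item Sending $a\otimes b$ to the operator $\xi\mapsto a\xi b$ gives an isomorphism $H\otimes H\to\mathrm{End}_F(H)$. Also, $\sum_m e_m\xi e_m^{-1}=4\re\xi$.
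\end{itemize}
Let $a\otimes b$ also represent the bilinear form $\ip ax\ip by$. Then $\re(xgyh)$ is represented by $\sum_m e_m\otimes\bar ge_m^{-1}\bar h$, so
\begin{equation}\label{dict}
\text{the form }(x,y)\mapsto\re(xgyh)\text{ corresponds to the operator }\xi\mapsto4\ip g\xi\,\bar h .
\end{equation}
In particular, with $S_k(\xi)=a_k\xi b_k$, identity \eqref{alg} is equivalent to
\begin{equation}\label{sand}
\sum_k\ip{c_k}z\,S_k(\xi)=4\re(\xi)\,\bar z\qquad\forall\xi,z\in H .
\end{equation}
The right side vanishes for pure $\xi$. This leads us to restrict the operators $S_k$ to $H_0$.

\begin{definition}
Let $V=\mathrm{Hom}_F(H_0,H)$. A map $M\in V_K$ is \emph{conformal} if $N(Mx)=\kappa N(x)$ for a constant $\kappa$, and \emph{null} if this holds with $\kappa=0$. For a symmetric tensor $\sigma=\sum x_\nu\otimes y_\nu\in H_0\otimes H_0$ put
\[
Q_\sigma(M)=\sum\ip{Mx_\nu}{My_\nu}.
\]
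Let $\mathcal T$ be the $5$-dimensional space of symmetric tensors with $\sum\ip{x_\nu}{y_\nu}=0$.
\end{definition}

The conformal maps are the common zeros of the quadratic forms $Q_\sigma$, $\sigma\in\mathcal T$. For any frame $v$, the map $M\mapsto Mv$ is an $F$-linear isomorphism $V\to H_E$. We first recall the usual description of conformal maps.

\begin{lemma}\label{conf}
Let $E$ be a commutative semilocal $F$-algebra, and let $M\colon H_0\otimes E\to H_E$ be $E$-linear with $N(Mx)=\kappa N(x)$, $\kappa\in E^\times$. Then $M$ is the restriction of an operator $S(x)=pxq$ with $p,q\in H_E^\times$. This operator is unique, and $S(1)=-M(e_1)M(e_3)^{-1}M(e_2)$.
\end{lemma}

\begin{proof}
The elements $M(e_3)M(e_2)^{-1}$ and $-M(e_3)M(e_1)^{-1}$ are pure and orthogonal, and have norms $N(i)$ and $N(j)$. So they satisfy the same relations as $i,j$, and equal $pip^{-1}$ and $pjp^{-1}$ for some $p$. Put $q=e_3^{-1}p^{-1}M(e_3)$. Then $M(e_m)=pe_mq$ for $m=1,2,3$. The formula for $S(1)$ follows from $e_1e_3^{-1}e_2=-1$.
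\end{proof}

\begin{definition}
Eight vectors in a $4$-dimensional space are \emph{spread} if any three of them are linearly independent and any five span the space.
\end{definition}

\begin{lemma}\label{seven}
Any seven of eight spread vectors impose independent conditions on quadratic forms.
\end{lemma}

\begin{proof}
Project from one of the seven points of $\mathbb P^3$. The other six become distinct points of a plane, no four on a line. Two collinear triples share at most one point, so there are at most $15/3=5$ such triples. Hence one of the ten partitions of the six points into two triples contains no collinear triple. It gives two planes which cover the six points and avoid the seventh.
\end{proof}

\begin{lemma}\label{spread}
In an optimal algorithm, each of the families $(a_k)$, $(b_k)$, $(c_k)$ is spread, and the operators $S_k$ are linearly independent. Their restrictions $M_k=S_k|_{H_0}$ span a $4$-dimensional space $L\subset V$ and are spread in it.
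\end{lemma}

\begin{proof}
If some $x\neq0$ were orthogonal to five of the $a_k$, the invertible map $y\mapsto xy$ would have rank at most $3$.

Suppose that $a_6,a_7,a_8$ are dependent. They are orthogonal to a plane, which has a basis $x_1,x_2$ with $x_1\perp a_5$. The map $y\mapsto x_1y$ involves only the first four terms, so $b_1,\dots,b_4$ and $c_1,\dots,c_4$ are bases. Therefore $y\mapsto x_1^{-1}x_2y$ equals $D+D'$, where $D$ is diagonal in the basis dual to $b_1,\dots,b_4$, and $D'$ has rank at most $1$. Since $x_1^{-1}x_2\notin F$, this operator has an eigenvalue $\lambda\in K\setminus F$ with a $2$-dimensional eigenspace. That eigenspace meets $\ker D'$, so $\lambda$ is an eigenvalue of $D$, a contradiction. Thus $(a_k)$ is spread. So are $(b_k)$ and $(c_k)$, by the cyclic symmetry of \eqref{alg}.

A dependence among the $a_k\otimes b_k$ would allow us to remove a term, so the $S_k$ are independent. By \eqref{sand}, their span contains the $4$-dimensional space of all operators vanishing on $H_0$. Hence $\dim L=4$, and the relations among the $M_k$ are exactly $\sum_k\ip{c_k}zM_k=0$, $z\in H$. As $(c_k)$ is spread, a nontrivial relation involves at least four of the $M_k$, and no five of them satisfy two independent relations.
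\end{proof}

\begin{lemma}\label{octad}
For an optimal algorithm, every conformal element of $L_K$ is a multiple of some $M_k$. In particular, $L_K$ contains no nonzero null map. The space $P=\{\sigma\in\mathcal T\mid Q_\sigma|_L=0\}$ has dimension $2$, and $P_K$ contains no tensor of rank one.
\end{lemma}

\begin{proof}
Let $B\subset\mathbb P(L_K)=\mathbb P^3$ be the set of conformal points. Give an irreducible variety $Z$ the weight $2^{\dim Z}\deg Z$. By B\'ezout's theorem, intersecting with a quadric does not increase the total weight of the irreducible components. So the components of $B$ have total weight at most $8$.

Consider the Segre variety of operators $\xi\mapsto a\xi b$, with $a,b\in H_K\setminus\{0\}$. None of them vanishes on $H_0$, so restriction to $H_0$ is a linear projection defined on the whole Segre variety. By Lemma~\ref{conf} it is an isomorphism over the set of non-null conformal points. Hence a component $Z$ of $B$ containing some $M_k$ is the birational image of a subvariety $Z'$ of the Segre variety, and $\deg Z'=\deg Z$.

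An irreducible projective variety $Z'$ spans a vector space of dimension at most $\deg Z'+\dim Z'$. Since the $S_k$ are independent, $Z$ contains at most $\deg Z+\dim Z$ of the $M_k$. This is less than the weight of $Z$, unless $Z$ is a point or a line. On a line of the Segre variety, $a$ or $b$ is constant up to a scalar. So by Lemma~\ref{spread} a line $Z$ contains at most one $M_k$, again less than its weight. All eight $M_k$ lie in $B$, and therefore $B$ consists of these eight points.

The forms $Q_\sigma|_L$, $\sigma\in\mathcal T$, span at least three dimensions because $B$ is finite, and at most three by Lemma~\ref{seven}. So $\dim P=2$.

Suppose that $0\neq x\otimes x\in P_K$. Then $N(x)=0$, so $x=sr$ for a column $s$ and a row $r$. Moreover, the matrices $a_ksrb_k$ span a totally isotropic subspace. Hence $r'a_ks=0$ for a nonzero row $r'$ and all $k$, or $rb_ks'=0$ for a nonzero column $s'$ and all $k$. Both are impossible, since the $a_k$ span $H$ and so do the $b_k$.
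\end{proof}

Thus the $M_k$ are the eight intersection points of three quadrics, classically called a Cayley octad~[10]. The algebra $E$ will come from $P$. The next lemma is a version of the known correspondence between pairs of ternary quadratic forms and modules over cubic rings, compare~[11].

\begin{lemma}\label{pencil}
Let $P$ be a $2$-dimensional space of symmetric bilinear forms on a $3$-dimensional $F$-space $W$, with no form of rank one in $P_K$. The operators that are self-adjoint for all forms of $P$ make up a commutative algebra $E$, and $W\cong E$ as an $E$-module. Under this identification there is $n\in E^\times$ such that
\begin{equation}\label{pen}
P=\{(x,y)\mapsto\varphi(xy)\mid\varphi\in E^*,\ \varphi(n)=0\}.
\end{equation}
Either $E=F[T]$ for some $T$, or $E=F\oplus\mathfrak m$ with $\mathfrak m^2=0$. In the second case the identification can be chosen so that $n=1$.
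\end{lemma}

\begin{proof}
Let $\sigma_1,\sigma_2$ be a basis of $P$.

Case 1. Some form of $P$, say $\sigma_1$, is nondegenerate. Write $\sigma_2(x,y)=\sigma_1(Tx,y)$. Every $T-\lambda$, $\lambda\in K$, has rank at least $2$, so $T$ has a cyclic vector. The operator $T$ is self-adjoint for both forms, and any operator with this property commutes with $T$. Hence $E=F[T]$ and $W\cong E$. Now $\sigma_l(x,y)=\varphi_l(xy)$, where $\varphi_l=\sigma_l(\cdot,1)$. Let $n$ span $\ker\varphi_1\cap\ker\varphi_2$. Then \eqref{pen} holds. If $n$ were not a unit, $En$ would be spanned by $n$ and $Tn$. Both are killed by $\varphi_1$, so $\sigma_1$ would be degenerate.

Case 2. All nonzero forms of $P$ have rank $2$. In a suitable basis
\[
\sigma_1=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}A'&\beta\\\beta^\top&\gamma\end{pmatrix},
\]
with $A$ invertible of size $2$. The identity $\det(\sigma_1+t\sigma_2)=0$ gives $\gamma=0$ and $y^\top Ay=y^\top A'y=0$ for $y=(\beta_2,-\beta_1)^\top$. Here $\beta\neq0$, as otherwise $P_K$ would contain a form of rank one. So both forms vanish on the plane $\mathfrak m$ spanned by $(y,0)$ and $(0,0,1)$.

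Write $\mathfrak m=\ker\ell$. Then $P$ consists of the forms $\ell\otimes\psi+\psi\otimes\ell$, where $\psi$ runs over a plane $\Psi\subset W^*$ not containing $\ell$. Denote by $1$ the vector killed by $\Psi$ with $\ell(1)=1$. Make $W=F\cdot1\oplus\mathfrak m$ an algebra with $\mathfrak m^2=0$. Then \eqref{pen} holds with $n=1$. An operator $T$ is self-adjoint for $P$ exactly when $T^*\ell\wedge\psi+T^*\psi\wedge\ell=0$ for all $\psi\in\Psi$. Reduction modulo $\ell$ gives $T^*\ell=\lambda\ell$, and then $T^*\psi-\lambda\psi\in F\ell$. These operators are precisely the multiplications by elements of $W$.
\end{proof}

\begin{lemma}\label{exist}
For every optimal algorithm there is a system $(E,u,v,w)$ with $u\,(Lv)\,w=H$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{pencil} to $P$, viewed as a space of forms on $W=H_0^*$. The isomorphism $H_0^*\to E$ is an element $v\in H_0\otimes E$ whose coordinates form a basis of $E$. If $\sigma$ corresponds to $\varphi$ in \eqref{pen}, then $Q_\sigma(M)=\varphi(N(Mv))$. Hence $N(Mv)\in Fn$ for $M\in L$. Also $N(v)\in Fn$, because $P\subset\mathcal T$.

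Either $E$ is a field, or it has a homomorphism onto $F$. So $E$ has a residue field $F'$ of odd degree. The image $v_0$ of $v$ in $H_0\otimes F'$ is nonzero, and $N(v_0)\neq0$ by Springer's theorem. Thus $N(v)$ is a nonzero multiple of $n$, and $v$ is a frame. We get a quadratic form $\kappa\colon L\to F$ with
\begin{equation}\label{kappa}
N(Mv)=\kappa(M)N(v).
\end{equation}
We will repeatedly use that $L_K$ has no nonzero null element.

\emph{Step 1. The radical $L'$ of $\kappa$ has dimension at most $1$.} If $E$ is a field, $\kappa$ is anisotropic. Otherwise $F'=F$, and $L'=\{M\in L\mid Mv_0=0\}$. Assume that $\dim L'\geq2$.

Case 1. $E=F[T]$. Subtract a scalar from $T$ so that its image in $F'$ is zero. Then $v=v_0+Tv_1+T^2v_2$ for a basis $v_0,v_1,v_2$ of $H_0$, and the minimal polynomial of $T$ is $tg(t)$ with $\deg g=2$. For $M\in L'$ put $f_M(t)=N(Mv_1+tMv_2)$. By \eqref{kappa} we have $T^2f_M(T)=0$, so $g$ divides $tf_M$. If $g(0)\neq0$, then $f_M\in Fg$. If $g=t(t-\lambda)$, then $f_M(\lambda)=0$. As $N$ is anisotropic, this gives $M(v_1+\lambda v_2)=0$, and so $f_M\in F(t-\lambda)^2$.

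In both situations the three coefficients of $f_M$ are multiples of a single quadratic form on $L'$. This form has a nontrivial zero over $K$, and that zero is a null map, a contradiction.

Case 2. $E=F\oplus\mathfrak m$ and $n=1$. Write $v=v_0+\varepsilon_1v_1+\varepsilon_2v_2$, where $\varepsilon_1,\varepsilon_2$ is a basis of $\mathfrak m$. Since $N(Mv)\in F$, the vector $Mv_0$ is orthogonal to $Mv_1$ and $Mv_2$ for all $M\in L_K$. The space $U=Lv_0$ has dimension $1$ or $2$.

If $\dim U=1$, every $a_kv_0b_k$ spans $U$, so every $a_kb_k$ is orthogonal to $U$. This contradicts \eqref{sand} with $\xi=1$.

If $\dim U=2$, take an isotropic vector $0\neq h\in U_K$ and a totally isotropic plane $\Pi\subset H_K$ containing it. The maps $M\in L_K$ with $Mv_0\in Kh$ form a $3$-dimensional space. They satisfy $Mv_1,Mv_2\in h^\perp$: this is clear when $Mv_0\neq0$, and such maps span the space. Since $\Pi$ has codimension one in $h^\perp$, some nonzero $M$ has its whole image in $\Pi$. It is null, a contradiction.

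\emph{Step 2. $Lv=pHq$ for some $p,q\in H_E^\times$.} By Step~1 there is an orthogonal decomposition $L=L_1\oplus FM_0$ with $\kappa$ nondegenerate on $L_1$. The map $M\mapsto Mv_0$ is a similitude of $L_1\otimes F'$ onto a hyperplane of the division algebra $H\otimes F'$. So $\kappa|_{L_1}$ and $N|_{H_0}$ become similar over $F'$.

Choose $d\in F^\times$ such that the ternary forms $\kappa|_{L_1}$ and $dN|_{H_0}$ have the same determinant modulo squares. Similar ternary forms with the same determinant are isometric. Hence these forms are isometric over $F'$, and by Springer's theorem over $F$. Let $x\mapsto M_x$ be a linear isomorphism $H_0\to L_1$ with $\kappa(M_x)=dN(x)$. Lemma~\ref{conf} gives $M_xv=pxq$. The element $M_0v$ is orthogonal to $pH_0q$, so $M_0v=\eta\,pq$ with $0\neq\eta\in E$. By \eqref{kappa}, $\eta^2=\kappa(M_0)/d\in F$. It remains to show that $\eta\in F$.

Suppose not, and take $\delta\in K$ with $\delta^2=\eta^2$. The elements $\eta-\delta$ and $\eta+\delta$ of $E_K$ are nonzero and have product zero. So the dimensions of the ideals they generate add up to at most $3$. Choose the sign of $\delta$ so that $J=(\eta-\delta)E_K$ has dimension $1$.

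For a row $r$ and a column $s$ over $K$, the condition $rps\in J$ consists of two bilinear equations. It therefore has a solution in $\mathbb P^1\times\mathbb P^1$. Choose the identification $H_K=K^{2\times2}$ so that $s=(0,1)^\top$. Then $rp=(\rho_1,\rho_2)$ with $\rho_2\in J$. For $\lambda,\mu\in K$ put
\[
x=\begin{pmatrix}-\lambda\delta&0\\ \mu&\lambda\delta\end{pmatrix},\qquad M=M_x+\lambda M_0 .
\]
Then $Mv=p(x+\lambda\eta)q$, and
\[
rp\,(x+\lambda\eta)=\bigl(\lambda\rho_1(\eta-\delta)+\mu\rho_2,\ \lambda\rho_2(\eta+\delta)\bigr).
\]
The second entry is zero. The first lies in $J$, so it vanishes for some $(\lambda,\mu)\neq(0,0)$. The corresponding $M$ is nonzero and $r$ annihilates its image, a contradiction.

\emph{Step 3. The frames $u$ and $w$.} Expand $p$ in a basis of $E$, and let $A\subset H$ be the span of the three coefficients. If $\dim A\leq2$, then $rps=0$ for some nonzero row $r$ and column $s$ over $K$. For any nonzero row $r'$, the map $M\in L_K$ with $Mv=p\,sr'\,q$ would then be null. So $A$ is a hyperplane $H_0h$, and $p=p_0h$ for a frame $p_0$. In the same way $q=h'q_0$ for a frame $q_0$ and some $h'\in H^\times$. The inverse $-p_0/N(p_0)$ of a frame $p_0$ is a frame, so we can take $u=p_0^{-1}$ and $w=q_0^{-1}$.
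\end{proof}

We now pass from systems to algorithms. Relation \eqref{weights} below is the classical self-association of a Cayley octad~[10].

\begin{lemma}\label{converse}
A system has at most eight solutions. If it has eight solutions $a_k\otimes b_k\otimes c_k$, then there are $t_k\in F^\times$, unique up to a common factor, such that
\begin{equation}\label{weights}
\sum_{k=1}^8 t_k\,\frac{c_k\otimes c_k}{N(c_k)}=0 .
\end{equation}
For exactly one choice of this factor, the tensors $t_k\,a_k\otimes b_k\otimes c_k$ form an algorithm for $H$.
\end{lemma}

\begin{proof}
We may assume that a solution exists, so that $N(u)N(v)N(w)\in F^\times$. Let
\[
L=\{M\in V\mid u(Mv)w\in H\}.
\]
The map $M\mapsto u(Mv)w$ is an isomorphism $L\to H$. By Lemma~\ref{conf}, solutions correspond bijectively to conformal $F$-points of $\mathbb P(L)$, through $M(x)=axb$ and $u(Mv)w=c^{-1}$.

For $M\in L$ we have $N(Mv)\in F\,N(v)$. So $Q_\sigma|_L=0$ for all $\sigma$ in the $2$-dimensional space
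\begin{equation}\label{Pv}
\{\varphi(v\otimes_E v)\mid\varphi\in E^*,\ \varphi(N(v))=0\}\subset\mathcal T .
\end{equation}
Hence the set $B$ of conformal points of $\mathbb P(L_K)$ is cut out by three quadratic equations.

Let $Mv=u^{-1}hw^{-1}$ with $0\neq h\in H_K$. If a nonzero row $r$ annihilated the image of $M$, we would have $ruh=0$, and so $rH_0h=0$, which is impossible. The same holds for columns. Thus $B$ has no null points, and it is disjoint from the quadric $N(Me_1)=0$. Therefore $B$ is finite, the three equations are independent, and $B$ has at most eight points by B\'ezout's theorem.

Suppose there are eight solutions, with maps $M_k\in L$. If three of these points were collinear, their line would lie in $B$. If five were coplanar, the conic through them would lie in $B$. So $(M_k)$ is spread, and hence so is $(c_k)$. Equation \eqref{main} is invariant under cyclic shifts, so $(a_k)$ and $(b_k)$ are spread too. The $c_k$ lie on three independent quadrics, and any seven impose independent conditions on quadrics. This proves the assertion about \eqref{weights}.

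From \eqref{weights} we get $\sum_kt_k\ip{c_k}zc_k^{-1}=0$, that is, $\sum_kt_k\ip{c_k}zM_k=0$ for all $z$. So $\sum_kt_k\ip{c_k}zS_k$ vanishes on $H_0$. By \eqref{dict} there is a linear map $\theta\colon H\to H$ with
\begin{equation}\label{theta}
\sum_kt_k\ip{a_k}x\ip{b_k}y\ip{c_k}z=\re\bigl(xy\,\theta(z)\bigr).
\end{equation}
We must show that $\theta$ is a nonzero scalar.

Write $\theta(z)=\sum_{m=0}^3e_mzh_m$ with $h_m\in H$. Applying \eqref{dict} to \eqref{theta} in the variables $y,z$ gives
\[
\sum_kt_k\ip{a_k}x\,b_k\xi c_k=4\bar x\sum_m\ip{e_m}\xi\,\bar h_m .
\]
Substitute $\xi=w$, and put $g=\sum_{m=1}^3\ip{e_m}w\bar h_m\in H_E$. Since $b_kwc_k=v^{-1}a_k^{-1}u^{-1}$, we obtain $v\bar xgu\in H$ for all $x\in H$. So the tensor $v\otimes_E gu$ has all its coordinates in $F$. The coordinates of $v$ span $E$, hence each coordinate $\zeta$ of $gu$ satisfies $\zeta E\subset F$. This forces $\zeta=0$, so $g=0$. As $w$ is a frame, $h_1=h_2=h_3=0$. We have shown that $\theta$ is a right multiplication, $\theta(z)=zh_0$.

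The tensors $\bar b_k\otimes\bar a_k\otimes\bar c_k$ solve the system $(E,-w,v,u)$, and they satisfy \eqref{theta} with the map $z\mapsto\bar h_0z$ in place of $\theta$. By the same argument this map is a right multiplication. Hence $h_0\in F$.

Finally, suppose that $h_0=0$. Take $z\neq0$ orthogonal to $c_6,c_7,c_8$. Then $\sum_{k\leq5}t_k\ip{c_k}z\,a_k\otimes b_k=0$, and at least four of the coefficients are nonzero. But $(a_k)$ and $(b_k)$ are spread, so by Sylvester's inequality this matrix has rank at least $3+3-5=1$.
\end{proof}

\begin{theorem}\label{class}
Let $H$ be a quaternion division algebra over a field of characteristic other than $2$. The construction of Lemma~\ref{converse} is a bijection from the isomorphism classes of systems with eight solutions to the optimal bilinear algorithms for $H$, taken up to the order of the terms. Substitution \eqref{group} corresponds to replacing $(u,v,w)$ by $(pup^{-1},qvq^{-1},sws^{-1})$.
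\end{theorem}

\begin{proof}
Isomorphic systems have the same solutions up to a common scalar, so they give the same algorithm.

Take an optimal algorithm and the system of Lemma~\ref{exist}. The eight tensors $a_k\otimes b_k\otimes(ua_kvb_kw)^{-1}$ are distinct solutions. Lemma~\ref{converse} turns them into an algorithm with the same products $a_k\otimes b_k$. These products are independent, so they determine the third factors, and we recover the given algorithm.

Now let $(E,u,v,w)$ be any system giving this algorithm. Its space $L$ is the span of the $M_k$, and the space \eqref{Pv} equals $P$. Identify $H_0^*$ with $E$ by means of $v$. Multiplications by elements of $E$ are self-adjoint for $P$, so by Lemma~\ref{pencil} they are all the self-adjoint operators. Thus the algorithm determines $E$. It also determines $v$ up to a unit, since $v$ is an isomorphism of $E$-modules $H_0^*\to E$.

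It remains to compare two systems $(E,u,v,w)$ and $(E,u',v,w')$ giving the same algorithm. From $Lv=u^{-1}Hw^{-1}=u'^{-1}Hw'^{-1}$ we see that $u'u^{-1}\otimes_Ew^{-1}w'$ has its coordinates in $F$. Applying a suitable coordinate functional to the second factor gives $\zeta u'u^{-1}=h$, with $\zeta\in E$ and $h\in H^\times$. Then $\zeta$ is a unit and $hu$ is pure. So $hH_0\subset H_0$, which means $h\in F$. Hence $u'$ is a unit multiple of $u$, and likewise $w'$ of $w$. By \eqref{main}, the product of the two units lies in $F^\times$.

The last assertion follows by substituting into \eqref{main}.
\end{proof}

\begin{example*}
Let $h=\sum_m\alpha_me_m$ with $\alpha_0=1$ and $\alpha_1,\alpha_2,\alpha_3\in F^\times$, and let $g=\sum_me_m/(\alpha_mN(e_m))$. The elements $e_mhe_m^{-1}$, $m=1,2,3$, are independent and orthogonal to $g$. So
\[
u_m=e_m,\qquad v_m=e_mhe_m^{-1}g^{-1},\qquad w_m=e_m^{-1}
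\]
define a system with $E=F^3$. For $e\in\{e_0,\dots,e_3\}$ we have, using $v_m=-\bar v_m$ in the second formula,
\[
u_m\,e\,v_m\,(ge^{-1})\,w_m=ehe^{-1},\qquad u_m\,(e\bar g)\,v_m\,e^{-1}\,w_m=-e\bar he^{-1}.
\]
The right sides do not depend on $m$, so there are eight solutions. The output vectors $\bar c_k$ are multiples of $ehe^{-1}$ and $e\bar he^{-1}$, and we obtain the algorithms of~[1]. In this family two of the three frames are orthogonal bases.
\end{example*}

\begin{corollary*}
In every optimal algorithm for $H$, the eight products $N(a_k)N(b_k)N(c_k)$ are equal modulo squares. For Hamilton's quaternions over $\mathbb R$, the terms can be divided into two groups of four with the same sum of the norms $|a_k|\,|b_k|\,|c_k|$.
\end{corollary*}

\begin{proof}
Write the terms as in Lemma~\ref{converse}. The product of the three norms in the $k$-th term is then $t_k^2/N(uvw)$. Applying the inner product to \eqref{weights} gives $\sum_kt_k=0$. Also, by \eqref{weights}, the nondegenerate form $\sum_kt_k\xi_k^2/N(c_k)$ on $F^8$ vanishes on the $4$-dimensional space of vectors $(\ip{c_k}z)_k$. Over $\mathbb R$ it follows that exactly four of the $t_k$ are positive.
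\end{proof}

To count parameters, let $X$ be the variety, with its reduced structure, of ordered $8$-tuples of linearly independent points $S_k$ of the Segre variety whose restrictions to $H_0$ span a $4$-dimensional space. By \eqref{sand}, its $K$-points are the algorithms of length $8$ for $H_K$ with independent products $a_k\otimes b_k$. Its $F$-points are all the optimal algorithms for $H$. Eight terms have $80$ parameters and \eqref{alg} consists of $64$ equations. So one might expect dimension $16$, or $7$ up to equivalence. The true dimension is larger by two.

\begin{theorem}\label{dim}
Let $H$ be a quaternion division algebra over a field of characteristic other than $2$. Every optimal algorithm for $H$ is a nonsingular point of $X$, and $X$ has dimension $18$ at this point. Its stabiliser in the $9$-dimensional group $(H_K^\times/K^\times)^3$, acting by \eqref{group}, is trivial. In particular, for Hamilton's quaternions over $\mathbb R$, the equivalence classes of optimal algorithms form the quotient of a $9$-dimensional manifold by the finite group of permutations of the terms.
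\end{theorem}

\begin{proof}
Let $Y\subset\mathrm{Gr}(2,\mathcal T)\times\mathrm{Gr}(4,V)$ consist of the pairs $(P,L)$ with $Q_\sigma|_L=0$ for all $\sigma\in P$. Locally it is given by $20$ equations in a nonsingular variety of dimension $6+32$. Take the pair of an optimal algorithm, with system $(E,u,v,w)$. Move $L$ in the direction of a linear map $\Delta\colon L\to V$. If $\sigma$ corresponds to $\varphi$ in \eqref{Pv}, the derivative of $Q_\sigma|_L$ is
\[
M\mapsto2\varphi\bigl(\ip{Mv}{\Delta(M)v}\bigr).
\]
An $F$-basis of $Lv=u^{-1}Hw^{-1}$ is an $E$-basis of $H_E$, and $M\mapsto\Delta(M)v$ is an arbitrary linear map $L\to H_E$. So $\ip{Mv}{\Delta(M)v}$ is an arbitrary $E$-valued quadratic form on $L$. Hence the $20$ equations have independent differentials, and $Y$ is nonsingular of dimension $18$ at $(P,L)$.

Let $Y'$ consist of the points of $Y$ together with eight conformal points of $\mathbb P(L)$. Each of the eight points is subject to three equations, indexed by a basis of $\mathcal T/P$. At our algorithm these quadrics meet in exactly eight points, so they meet transversally. Thus $Y'$ is also nonsingular of dimension $18$ there.

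Near this point, Lemma~\ref{conf} lifts the $M_k$ to independent operators $S_k$, and so gives a morphism $Y'\to X$. Conversely, at nearby points of $X$ let $L$ be the span of the $M_k$. The map $\sigma\mapsto Q_\sigma|_L$ on $\mathcal T$ has rank at least $3$ by semicontinuity. It has rank at most $3$, because $M_1,\dots,M_7$ still impose independent conditions on quadrics. Its kernel $P$ defines the inverse morphism. This proves the first assertion.

Suppose that $(p,q,s)$ fixes every term. Then the spread vectors $a_k$ are eigenvectors of $x\mapsto pxq^{-1}$. An eigenspace of dimension $1$, $2$ or $3$ contains at most $1$, $2$ or $4$ of them respectively, so a non-scalar operator has at most five of them as eigenvectors. Hence the operator is scalar, and $p,q\in K^\times$. The same argument for $(b_k)$ gives $s\in K^\times$.

Over $\mathbb R$, the set $X(\mathbb R)$ is nonempty by the Example, so it is an $18$-dimensional manifold. The compact group $(H^\times/\mathbb R^\times)^3=SO(3)^3$ acts on it freely, and the quotient is a manifold of dimension $9$.
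\end{proof}

Over the reals, the nine parameters can be exhibited directly.

\begin{theorem}\label{real}
Let $H$ be Hamilton's quaternions over $\mathbb R$, with $i^2=j^2=-1$. For $m=1,2,3$, let $u_m,v_m,w_m$ be any pure unit quaternions at distance at most $1/20$ from $e_m$. Then the system $(\mathbb R^3,u,v,w)$ has eight solutions, and so defines an optimal algorithm. The nine numbers $\ip{u_l}{u_m}$, $\ip{v_l}{v_m}$, $\ip{w_l}{w_m}$, $l<m$, can take all values in a neighbourhood of $0\in\mathbb R^9$, and each equivalence class occurs for only finitely many of these values.
\end{theorem}

\begin{proof}
The three triples are bases of $H_0$. As in Lemma~\ref{converse}, solutions correspond to pairs $\pm h$ of unit quaternions for which the linear map $v_m\mapsto u_m^{-1}hw_m^{-1}=u_mhw_m$ is conformal. This means
\begin{equation}\label{angles}
\ip{u_lhw_l}{u_mhw_m}=\ip{v_l}{v_m},\qquad l<m .
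\end{equation}
Let $h=\sum_\nu h_\nu e_\nu$. For $\{l,m,n\}=\{1,2,3\}$ put
\[
D_n=\ip{e_lhe_l}{e_mhe_m}=h_0^2+h_n^2-h_l^2-h_m^2 .
\]
On the unit sphere, $4h_0^2=1+D_1+D_2+D_3$ and $4h_n^2=1+D_n-D_l-D_m$. These expressions are positive on the cube $C=[-3/10,3/10]^3$. So each of the eight choices of signs of $h_1,h_2,h_3$, with $h_0>0$, makes $h$ a continuous function of $D=(D_1,D_2,D_3)\in C$.

The left side of \eqref{angles} differs from $D_n$ by at most $4/20$, and the right side has absolute value at most $2/20$. Thus \eqref{angles} takes the form $D=f(D)$ for a continuous map $f\colon C\to C$. Brouwer's theorem gives a solution for each choice of signs, and so there are eight.

Every symmetric matrix with unit diagonal that is close enough to the identity is the Gram matrix of unit vectors within $1/20$ of $e_1,e_2,e_3$. So the nine numbers can be prescribed near $0$. By Theorem~\ref{class}, an equivalence class determines the nine unit vectors up to a rotation of each triple, a common permutation of the indices, and signs. This leaves finitely many values of the nine numbers.
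\end{proof}

Theorems~\ref{class} and~\ref{dim} also apply over $\mathbb Q$. There, however, the existence of eight solutions is an arithmetic condition on the system, and we do not know whether the rational algorithms are Zariski dense in an $18$-dimensional component of $X$.

\smallskip
{\bf Bibliography}

\begin{enumerate}
\item V.~Lysikov. On bilinear algorithms for multiplication in quaternion algebras // arXiv:1206.5501.~--- 2012.
\item H.~F.~de~Groote. On varieties of optimal algorithms for the computation of bilinear mappings I // Theoretical Computer Science.~--- 1978.~--- vol.~7.~--- pp.~1--24.
\item H.~F.~de~Groote. On varieties of optimal algorithms for the computation of bilinear mappings II // Theoretical Computer Science.~--- 1978.~--- vol.~7.~--- pp.~127--148.
\item S.~Winograd. On multiplication in algebraic extension fields // Theoretical Computer Science.~--- 1979.~--- vol.~8.~--- pp.~359--377.
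\item P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi. Algebraic complexity theory.~--- Springer, 1997.
\item T.~D.~Howell, J.-C.~Lafon. The complexity of the quaternion product.~--- Technical Report TR 75-245, Cornell University, 1975.
\item V.~V.~Lysikov. On the algebras of almost minimal rank // Discrete Mathematics and Applications.~--- 2012.~--- vol.~22, no.~5--6.~--- pp.~493--510.
\item T.~Y.~Lam. Introduction to quadratic forms over fields.~--- American Mathematical Society, 2005.
\item M.-A.~Knus. Quadratic and Hermitian forms over rings.~--- Springer, 1991.
\item I.~Dolgachev, D.~Ortland. Point sets in projective spaces and theta functions // Ast\'erisque.~--- 1988.~--- vol.~165.
\item M.~Bhargava. Higher composition laws II: On cubic analogues of Gauss composition // Annals of Mathematics.~--- 2004.~--- vol.~159.~--- pp.~865--886.
\end{enumerate}

\end{document}
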